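\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Online Single-machine Scheduling with Arbitrarily Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online non-preemptive scheduling on a single machine that serves any number of agents. Jobs arrive over time, no agent announces its last job, and the objective is the weighted sum of the agents' makespans. Earlier work on this problem treats two agents. We give a deterministic algorithm, with one parameter, whose guarantees do not depend on the number of agents. For disjoint job sets and equal weights it is $2$-competitive, which is best possible when the number of agents is unbounded. In this case the same schedule is $2$-competitive for every symmetric norm of the makespans. For disjoint job sets and arbitrary weights the ratio is $1+\sqrt{\varphi}<2.273$, where $\varphi$ is the golden ratio. If jobs may also belong to several agents, the ratio is below $2.381$. In these last two cases our lower bound is $2$, and the gap remains open.
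\end{abstract}

\section{Introduction}\label{sec1}

In multi-agent scheduling, the jobs processed on a common machine belong to different agents, and each agent judges a schedule by its own jobs only. The subject goes back to Baker and Smith \cite{Baker03} and Agnetis et al.\ \cite{Agnetis04}. It was extended from two agents to many in \cite{Agnetis07} and is surveyed in \cite{Agnetis14}. The agents are called \textbf{competing} if their job sets are disjoint, and \textbf{non-disjoint} if a job may serve several of them \cite{Yuan20}.

We consider the \textbf{linear combination model} with makespan criteria, in which one minimizes $\sum_i w_iC^i_{\max}$, and we assume that jobs arrive over time. For two competing agents with weights $1$ and $\theta\ge1$, Ding and Sun \cite{Ding10} showed that no deterministic online algorithm has a competitive ratio below $1+\frac{\theta}{1+\theta}$. Liu, Zhao and Lu \cite{Liu26} recently gave an algorithm that attains this bound for $\theta\le\varphi=\frac{1+\sqrt5}{2}$, and asked about other objectives and about several machines. Their algorithm and its analysis rest on the possible ways in which the final jobs of two agents can interleave. We know of no published competitive ratio for three or more agents in this model.

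The opposite special case, with many agents who own one job each, is the classical problem $1\mid r_j,\text{online}\mid\sum w_jC_j$. Its optimal deterministic ratio is $2$. This was shown for equal weights by Hoogeveen and Vestjens \cite{Hoogeveen96} and Phillips et al.\ \cite{Phillips98}, and for general weights by Anderson and Potts \cite{Anderson04}. Many agents with many jobs raise a difficulty that is absent there: \emph{the scheduler never knows whether an agent is finished}. An agent who is served early because its workload looks small may return with more work, and the other agents have then been delayed for nothing. Related models avoid this difficulty or measure it differently. Lindermayr, Liu and Megow \cite{LLM25} give a non-clairvoyant algorithm for group completion times with a ratio logarithmic in the group size. They assume that a group arrives at once or that its membership is known in advance. Lindermayr et al.\ \cite{LSSS26} study gradually revealed jobs under the flow time objective.

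\medskip
\noindent\textbf{Our contribution.}
We show that the value $2$ survives this difficulty for equal weights, and nearly survives it in general. We propose a deterministic algorithm $\mathrm{LIB}(\alpha)$ that does not need to know the number $k$ of agents. With suitable values of $\alpha$ it has the following guarantees, which hold even against preemptive offline schedules.
\begin{itemize}
\item For competing agents with equal weights it is \textbf{$2$-competitive, which is best possible} when $k$ is unbounded (Theorems~\ref{thm:equal} and~\ref{thm:lower}). Its schedule is $2$-competitive for all symmetric norms of the makespans simultaneously.
\item For competing agents with arbitrary weights it is $(1+\sqrt\varphi)$-competitive, where $1+\sqrt\varphi<2.273$. If the weights are known to differ by a factor of at most $\theta\le\varphi$, the ratio is $1+\sqrt\theta$ (Theorem~\ref{thm:weighted}).
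\item For non-disjoint agents with arbitrary weights its ratio is below $2.381$ (Theorem~\ref{thm:weighted}).
\end{itemize}
An agent who minimizes total weighted completion time can be replaced by one agent per job. The weighted bounds therefore also cover any mixture of such agents with makespan agents. For non-disjoint agents with arbitrary weights, variants of the algorithm are $2$-competitive when preemption is allowed, and $(3+\varphi)$-competitive without preemption on identical parallel machines (Theorem~\ref{thm:variants}).

We do not determine the optimal ratio for unequal weights. For a fixed number $k$ of equally weighted competing agents, our lower and upper bounds are $2-1/k$ and $2$. In particular, we do not improve the two-agent bound of \cite{Liu26}.

Several ingredients are known. Our priorities are a job-by-job version of the weighted shortest elapsed time rule, which is $2$-competitive for preemptive non-clairvoyant $\sum w_jC_j$ scheduling \cite{Kim03,Jager22}; see \cite{JW23} for a related rule under precedence constraints. Delaying a job in proportion to its length goes back to \cite{Hoogeveen96,Anderson04} and is also used in \cite{Liu26}. Arguing separately for each priority threshold is familiar from \cite{Goemans02} and from Queyranne's proof \cite{Queyranne01} of the Anderson--Potts theorem. The main new ingredient is a waiting rule that compares the length of a job with the \emph{accumulated idle time}, where the classical rules use the current time.

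Section~\ref{sec2} defines the problem and the priorities, and Section~\ref{sec3} describes the algorithm. The upper and lower bounds are proved in Section~\ref{sec4}. Section~\ref{sec5} lists the questions that remain.

\section{Problem formulation and definitions}\label{sec2}

\subsection{Problem formulation}

There are agents $1,\dots,k$ with weights $w_1,\dots,w_k>0$, and finitely many jobs. Job $j$ has a release date $r_j\ge0$, a processing time $p_j>0$ and a nonempty set $O_j$ of \textbf{owners}. The agents are competing if every job has exactly one owner. The machine processes one job at a time, without interruption. The makespan $C^i_{\max}$ of agent $i$ is the largest completion time of a job that it owns. An agent without jobs has makespan $0$ and is ignored. The objective is
\[
Z=\sum_{i=1}^k w_iC^i_{\max}.
\]

An online algorithm learns of job $j$, its processing time, its owners and their weights at time $r_j$. It is never told that an agent will release no further job. Jobs with equal release dates are revealed in some order, all before any decision is made at that time. We refer to the resulting order of all jobs as the \textbf{order of arrival}. We write the problem as $1\mid r_j,\text{online}\mid\sum w_iC^i_{\max}$. An algorithm is $R$-competitive if its objective value is at most $R$ times the offline optimum on every instance.

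\subsection{Definitions and Notations}

A job is \textbf{available} at time $t$ if it has been released but not started. We use the following notation.
\begin{itemize}
\item $U_t$: the set of available jobs at time $t$.
\item $I(t)$: the total time in $[0,t]$ during which the machine is idle in the online schedule.
\item $P(S)$: the total processing time of a job set $S$.
\end{itemize}

Every job receives a fixed \textbf{level} on arrival, by water-filling. Each agent $i$ has a counter $y_i$, initially $0$. When job $j$ arrives, its level $\lambda_j>0$ is the unique solution of
\begin{align}\label{eq:level}
\sum_{i\in O_j}w_i\max\{\lambda_j-y_i,0\}=p_j .
\end{align}
The term of owner $i$ in this sum is its \textbf{share} $x_{ij}$ in job $j$, and $x_{ij}=0$ for $i\notin O_j$. Then $y_i$ is replaced by $\max\{y_i,\lambda_j\}$ for each $i\in O_j$. Let $\rho_i$ be the final value of $y_i$, and put
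\[
P_i=w_i\rho_i,\qquad M_{ih}=w_iw_h\min\{\rho_i,\rho_h\}.
\]

For competing agents these quantities are simple. The level of a job is the work released by its owner so far, this job included, divided by the owner's weight. Also, $P_i$ is the total work of agent $i$.

At every moment $w_iy_i$ equals the sum of the shares given to agent $i$ so far. This gives the following facts.

\begin{observation}\label{obs1}
Let $i$ be an agent and $j$ a job.
\begin{enumerate}[label=(\roman*)]
\item We have $\sum_h x_{hj}=p_j$, $\sum_b x_{ib}=P_i$ and $x_{ij}\le w_i\lambda_j$. If $i\in O_j$, then $\lambda_j\le\rho_i$.
\item The jobs in which $i$ has a positive share have strictly increasing levels in order of arrival. If $j$ is one of them, the shares of $i$ in $j$ and in all earlier jobs add up to $w_i\lambda_j$.
\item For every $\lambda>0$, $\sum_{b:\lambda_b\le\lambda}x_{ib}\le w_i\min\{\lambda,\rho_i\}$.
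\end{enumerate}
\end{observation}

\section{An online algorithm}\label{sec3}

Our algorithm is called \textbf{LIB} (Levels and Idle Budget) and has a parameter $\alpha>0$. The levels decide which job comes next, and the accumulated idle time decides when that job may start. Idle time is not used up when a job starts, so the same idle time counts for all later jobs.

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\caption{$\mathrm{LIB}(\alpha)$}
\begin{algorithmic}[1]
\State Assign to each job, when it arrives, the level given by \eqref{eq:level}
\While{the machine is free at the current time $t$}
  \If{$U_t=\emptyset$}
    \State Wait until a job arrives
  \Else
    \State Let the \textbf{candidate} $j$ be a job of least level in $U_t$ (ties by order of arrival)
    \If{$I(t)\ge\alpha p_j$}
      \State Process $j$, and resume the loop when it completes
    \Else
      \State Wait until the total idle time reaches $\alpha p_j$ or a job arrives
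    \EndIf
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

The levels limit the harm done by an agent who keeps returning, since every new job raises its counter. The idle budget limits the harm done by a long job that blocks the machine.

The classical test $t\ge p_j$ cannot replace the test $I(t)\ge p_j$, even for unit weights. Suppose that at time $0$ each of $n$ agents releases a unit job, and one more agent releases a job of length $n$. Under the classical test the long job occupies $[n+1,2n+1]$. Just after it starts, each of the first $n$ agents releases a very short job, and $n/2$ new agents release one unit job each. The new unit jobs have the lower level and go first. The cost is $\frac{29}{8}n^2+O(n)$, whereas $\frac{13}{8}n^2+O(n)$ is achievable.

\section{Competitive Analysis}\label{sec4}

Let $\sigma$ be the schedule of $\mathrm{LIB}(\alpha)$, and let $\pi$ be any feasible schedule, possibly preemptive. We write $S_j$ and $C_j$ for the start and completion time of job $j$ in $\sigma$, and
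\[
c_i=C^i_{\max}(\sigma),\qquad t_i=C^i_{\max}(\pi).
\]

\begin{observation}\label{obs2}
The schedule $\sigma$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every job $j$ we have $I(S_j)\ge\alpha p_j$. Every job of level less than $\lambda_j$ that is released by time $S_j$ is completed by time $S_j$.
\item If the machine waits with candidate $j$ during an interval ending at $\tau$, then $I(\tau)\le\alpha p_j$.
\item The jobs in which a given agent has a positive share are processed in order of arrival.
\end{enumerate}
\end{observation}

Parts (i) and (ii) restate the algorithm. Part (iii) follows from (i) and Observation~\ref{obs1}(ii).

\subsection{The window of an agent}

Define a right-continuous step function $\Lambda$ as follows. If job $j$ is in process at time $t$, or the machine is waiting with candidate $j$, then $\Lambda(t)=\lambda_j$. If the machine is idle and no job is available, then $\Lambda(t)=\infty$.

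Fix an agent $i$ and a threshold $\lambda\ge\rho_i$. The \textbf{$\lambda$-window} of $i$ is the longest interval $[e,c_i)$ with $e\ge0$ on which $\Lambda\le\lambda$. By Observation~\ref{obs1}(i), it contains the processing of the last job of $i$ in $\sigma$. Since $\Lambda$ is constant while a job runs, no job straddles $e$. We associate the following quantities with the window.
\begin{itemize}
\item If the machine is busy just before $e$, the job $b$ that completes at $e$ is the \textbf{blocking job}. It has $\lambda_b>\lambda$, and we set $a=S_b$ and $\beta=p_b$. Otherwise we set $a=e$ and $\beta=0$.
\item $B$ is the set of jobs processed in the window.
\item $\iota=I(c_i)-I(a)$ is the idle time in the window.
\end{itemize}
Call a job \textbf{cleared} if it is either released at or after $a$, or completed in $\sigma$ by time $a$.

\begin{lemma}\label{lem:window}
Let $s\ge t_i$, and let $F$ be the set of jobs that $\pi$ completes by time $s$.
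\begin{enumerate}[label=(\roman*)]
\item Every job of level at most $\lambda$ is cleared.
\item $c_i\le s+\beta+\iota+P(B\setminus F)$.
\item If $G\subseteq F$ consists of cleared jobs, then $\alpha\beta\le I(a)\le s-P(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If there is a blocking job, this follows from Observation~\ref{obs2}(i). If $a=0$, there is nothing to prove. In the remaining case the machine is idle just before $a=e$, and no job of level at most $\lambda$ is available then. So every such job released before $a$ is complete.

(ii) The jobs of $B$ have level at most $\lambda$ and complete after $a$. By (i), they are released at or after $a$. One of them is owned by $i$, so $a\le t_i\le s$. The schedule $\pi$ processes $B\cap F$ within $[a,s]$, which gives $P(B\cap F)\le s-a$. The claim now follows from
\[
c_i=a+\beta+\iota+P(B).
\]

(iii) The first inequality is Observation~\ref{obs2}(i). For the second, the jobs of $G$ released before $a$ are processed by $\sigma$ within $[0,a]$, so their total length is at most $a-I(a)$. The other jobs of $G$ are processed by $\pi$ within $[a,s]$. Hence $P(G)\le(a-I(a))+(s-a)$.
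\end{proof}

Part (iii) is the purpose of the idle budget. It bounds the blocking job by the part of $s$ that is left after the work in $G$, so this work remains free to pay for other delays.

\subsection{Equal weights}

In this subsection the agents are competing, all weights are $1$, and $\alpha=1$. Then $\rho_i=P_i$, $M_{ih}=\min\{P_i,P_h\}$, and $p_j\le\lambda_j$ for every job $j$.

\begin{lemma}\label{lem:equal}
For every agent $i$ and every $s\ge t_i$,
\[
c_i\;\le\;2s+\sum_{h:\,t_h>s}M_{ih}-\sum_{h\ne i:\,t_h\le s}M_{ih}.
\]
\end{lemma}

\begin{proof}
Use the $\lambda$-window of $i$ with $\lambda=P_i$. A job of $B\setminus F$ has level at most $P_i$ and belongs to an agent $h$ with $t_h>s$. By Observation~\ref{obs1}(iii),
\[
P(B\setminus F)\le\sum_{h:\,t_h>s}M_{ih}.
\]
Let $H=\{h\ne i:t_h\le s\}$ and $R=s-\sum_{h\in H}M_{ih}$. By Lemma~\ref{lem:window}(ii), it suffices to prove $\beta+\iota\le R$.

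The schedule $\pi$ finishes all work of $H\cup\{i\}$ by time $s$, so $R\ge P_i+\sum_{h\in H}(P_h-M_{ih})$. Since $M_{ih}\le P_h$ and $M_{ih}\le P_i$, it follows that
\begin{align}\label{eq:R}
R\ge P_h\qquad\text{for every }h\in H\cup\{i\}.
\end{align}

\begin{description}
\item[Case 1:] $\iota>0$. Let $j$ be the candidate at the end of the last idle interval in the window. Then $\lambda_j\le P_i$. By Lemma~\ref{lem:window}(iii), Observation~\ref{obs2}(ii) and \eqref{eq:R},
\[
\beta+\iota\le I(a)+\iota=I(c_i)\le p_j\le\lambda_j\le P_i\le R.
\]

\item[Case 2:] $\iota=0$. If there is no blocking job, then $\beta+\iota=0\le R$. Otherwise let $b$ be the blocking job.

If $P_h\ge\lambda_b$ for some $h\in H$, then $\beta=p_b\le\lambda_b\le P_h\le R$ by \eqref{eq:R}.

If not, all jobs of the agents in $H$ have level less than $\lambda_b$. They are cleared by Observation~\ref{obs2}(i), and they lie in $F$. Lemma~\ref{lem:window}(iii) gives $\beta\le s-\sum_{h\in H}P_h\le R$. \qedhere
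\end{description}
\end{proof}

If we take $s=t_i$ and sum over $i$, the terms $M_{ih}$ cancel, and we get $Z(\sigma)\le2Z(\pi)$. Other choices of $s$ give more. A norm on $\mathbb R^k$ is \textbf{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{theorem}\label{thm:equal}
For any number of competing agents with equal weights, $\mathrm{LIB}(1)$ is $2$-competitive. Moreover, for every feasible schedule $\pi$ and every symmetric norm,
\[
\|(c_1,\dots,c_k)\|\le2\,\|(t_1,\dots,t_k)\|.
\]
\end{theorem}

\begin{proof}
Scaling all weights does not change $\sigma$, so we may assume that they are $1$. Number the agents so that $t_1\ge t_2\ge\dots\ge t_k$. We show that every set $A$ of $q$ agents satisfies
\begin{align}\label{eq:topq}
\sum_{i\in A}c_i\le2(t_1+\dots+t_q).
\end{align}

List $A$ as $i_1,\dots,i_q$ by the following rule. In step $r$, if agent $r$ belongs to $A$ and is not yet listed, put $i_r=r$. Otherwise let $i_r$ be an unlisted agent of $A$ with the largest workload $P_i$. After step $r$, no unlisted agent of $A$ has an index at most $r$. Hence $i_u\ge r$, and so $t_{i_u}\le t_r$, whenever $u\ge r$.

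We can therefore apply Lemma~\ref{lem:equal} to agent $i_r$ with $s=t_r$. Only agents $u<r$ can have $t_u>t_r$, and the agents $i_u$ with $u>r$ all occur in the negative sum. Thus
\begin{align}\label{eq:slot}
c_{i_r}\le2t_r+\sum_{u<r}M_{i_r,u}-\sum_{u>r}M_{i_r,i_u}.
\end{align}
For $u<r$ we have $M_{i_r,u}\le M_{i_r,i_u}$. Indeed, either $i_u=u$, or $P_{i_u}\ge P_{i_r}$ and then $M_{i_r,i_u}=P_{i_r}\ge M_{i_r,u}$. When we add \eqref{eq:slot} over $r$, the negative sums therefore cover the positive ones, which proves \eqref{eq:topq}.

The case $q=k$ is the first claim. For the second we use Fan's dominance theorem \cite{Fan51}: if $x,y\ge0$ and, for every $q$, the $q$ largest entries of $x$ sum to at most the $q$ largest entries of $y$, then $\|x\|\le\|y\|$ for every symmetric norm.
\end{proof}

\subsection{Arbitrary weights}

We now allow arbitrary weights, non-disjoint agents and any $\alpha>0$. A light agent can be blocked by a heavy agent's long job, and Lemma~\ref{lem:equal} has no direct analogue. Instead we average Lemma~\ref{lem:window} over all thresholds $\lambda\ge\rho_i$.

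Let $F_i$ be the set of jobs that $\pi$ completes by time $t_i$. Let $E_i\subseteq[0,c_i)$ be the set of times at which $\sigma$ is idle. For $t<c_i$ put
\[
\mu_i(t)=\max\Big\{\rho_i,\ \max_{t\le u<c_i}\Lambda(u)\Big\}\in[\rho_i,\infty].
\]
Thus $t$ lies in the $\lambda$-window of $i$ exactly when $\mu_i(t)\le\lambda$. With the convention $1/\infty=0$, define
\[
X=\sum_iP_i\sum_{\substack{j\notin F_i\\ C_j\le c_i}}\frac{p_j}{\mu_i(S_j)},\qquad
Y=\sum_iP_i\int_{E_i}\frac{dt}{\mu_i(t)},\qquad
D=\sum_iP_i\sum_{j\in F_i}\frac{p_j}{\max\{\rho_i,\lambda_j\}} .
\]
Here $X$ measures work that $\sigma$ does ahead of an agent but $\pi$ does not, $Y$ measures waiting, and $D$ measures work that $\pi$ must pay for.

\begin{lemma}\label{lem:average}
$Z(\sigma)\le\big(1+\frac1\alpha\big)Z(\pi)+X+Y-\frac1\alpha D$.
\end{lemma}

\begin{proof}
Fix $i$. Apply Lemma~\ref{lem:window} with $s=t_i$ and $G_\lambda=\{j\in F_i:\lambda_j\le\lambda\}$. For every $\lambda\ge\rho_i$ we get
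\begin{align}\label{eq:perlambda}
c_i\le\Big(1+\frac1\alpha\Big)t_i+P(B_\lambda\setminus F_i)+\iota_\lambda-\frac1\alpha P(G_\lambda),
\end{align}
where $B_\lambda$ and $\iota_\lambda$ refer to the $\lambda$-window.

Integrate \eqref{eq:perlambda} against the probability density $\rho_i\lambda^{-2}$ on $[\rho_i,\infty)$. Under this density, the event $\lambda\ge z$ has probability $\rho_i/z$ for every $z\in[\rho_i,\infty]$. A job $j$ with $C_j\le c_i$ lies in $B_\lambda$ exactly when $\lambda\ge\mu_i(S_j)$. A time $t\in E_i$ counts towards $\iota_\lambda$ exactly when $\lambda\ge\mu_i(t)$. A job $j\in F_i$ lies in $G_\lambda$ exactly when $\lambda\ge\max\{\rho_i,\lambda_j\}$. Multiplying by $w_i$ and summing over $i$ gives the lemma.
\end{proof}

We bound $X$, $D$ and $Y$ in terms of the three sums
\[
\Pi=\sum_{i,h}M_{ih},\qquad \Delta=\sum_iM_{ii}=\sum_iw_iP_i,\qquad \Gamma=\sum_j\frac{p_j^2}{\lambda_j},
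\]
where the first sum is over all ordered pairs, including those with $i=h$.

\begin{lemma}\label{lem:X}
$X\le\frac12(\Pi-\Delta)$.
\end{lemma}

\begin{proof}
Fix $i$ and split each $p_j$ into its shares. Every owner $h$ of a job outside $F_i$ has $t_h>t_i$. Fix such an $h$, and consider the jobs $j$ with $x_{hj}>0$ and $C_j\le c_i$. If there are any, let $b$ be the last of them in $\sigma$.

By Observations~\ref{obs2}(iii) and~\ref{obs1}(ii), the shares of $h$ in these jobs add up to $w_h\lambda_b$. Each of these jobs starts no later than $b$, so it has $\mu_i(S_j)\ge\max\{\rho_i,\lambda_b\}$. The pair $(i,h)$ therefore contributes to $X$ at most
\[
\frac{P_i\,w_h\lambda_b}{\max\{\rho_i,\lambda_b\}}=w_iw_h\min\{\rho_i,\lambda_b\}\le M_{ih}.
\]
Each unordered pair of distinct agents contributes at most once.
\end{proof}

\begin{lemma}\label{lem:D}
$D\ge\frac12(\Pi+\Delta)$ and $D\ge\frac12(\Pi+\Gamma)$.
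\end{lemma}

\begin{proof}
Splitting jobs into shares, write $D=\sum_{i,h}D_{ih}$ with
\[
D_{ih}=P_i\sum_{j\in F_i}\frac{x_{hj}}{\max\{\rho_i,\lambda_j\}} .
\]
If $t_h\le t_i$, then all jobs of $h$ lie in $F_i$, and their levels are at most $\rho_h$. Hence
\begin{align}\label{eq:Dih}
D_{ih}\ge\frac{P_iP_h}{\max\{\rho_i,\rho_h\}}=M_{ih}\qquad\text{whenever }t_h\le t_i .
\end{align}
This applies to $h=i$ and to at least one ordering of every pair of distinct agents. The first inequality follows.

For the second, put $N_{ih}=\sum_jx_{ij}x_{hj}/\lambda_j$. Then $N_{ih}=N_{hi}$ and $\sum_{i,h}N_{ih}=\Gamma$. The jobs owned by $i$ lie in $F_i$ and have level at most $\rho_i$. Using $x_{ij}\le w_i\lambda_j$, we obtain for all $i$ and $h$
\[
D_{ih}\ge w_i\sum_{j:\,i\in O_j}x_{hj}\ge N_{ih}.
\]
Together with \eqref{eq:Dih}, this gives $D_{ih}+D_{hi}\ge M_{ih}+N_{ih}$ for all $i$ and $h$, including $i=h$. Summing over all ordered pairs yields $2D\ge\Pi+\Gamma$.
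\end{proof}

\begin{lemma}\label{lem:Y}
$Y\le\alpha\sqrt{\Gamma\Pi}$. If the agents are competing, then $\Gamma\le\Delta$ and $Y\le\alpha\theta\Delta$ for every $\theta\ge\max_iw_i/\min_iw_i$.
\end{lemma}

\begin{proof}
Fix $i$, and let $\tau$ be the end of the last idle interval before $c_i$. Such an interval exists, since even the first job needs idle time. If no job is available just before $\tau$, then $\mu_i=\infty$ on $E_i$, and $i$ contributes nothing to $Y$.

Otherwise let $b$ be the candidate just before $\tau$, and say that $i$ is \emph{assigned} to $b$. Then $\mu_i\ge\max\{\rho_i,\lambda_b\}$ on $E_i$. By Observation~\ref{obs2}(ii), the length of $E_i$ is $I(\tau)\le\alpha p_b$. So $i$ contributes at most $\alpha p_bv_i$ to $Y$, where
\[
v_i=\frac{P_i}{\max\{\rho_i,\lambda_b\}}=w_i\min\Big\{1,\frac{\rho_i}{\lambda_b}\Big\}.
\]

Let $V_b$ be the sum of $v_i$ over the agents assigned to $b$. Any two such agents $i$ and $h$, equal or not, satisfy $\lambda_bv_iv_h\le M_{ih}$. Each agent is assigned to at most one job, so $\sum_b\lambda_bV_b^2\le\Pi$. By the Cauchy--Schwarz inequality,
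\[
Y\le\alpha\sum_bp_bV_b\le\alpha\Big(\sum_b\frac{p_b^2}{\lambda_b}\Big)^{1/2}\Big(\sum_b\lambda_bV_b^2\Big)^{1/2}\le\alpha\sqrt{\Gamma\Pi}.
\]

For competing agents, a job $j$ of agent $h$ has $p_j/\lambda_j\le w_h$. This gives $\Gamma\le\sum_hw_hP_h=\Delta$. It also gives $p_bv_i\le(p_b/\lambda_b)P_i\le\theta w_iP_i$ when $i$ is assigned to $b$, and hence $Y\le\alpha\theta\Delta$.
\end{proof}

Let $\kappa=1.3802\ldots$ be the root of $\kappa^3(\kappa-1)=1$ with $\kappa>1$.

\begin{theorem}\label{thm:weighted}
For any number of agents, $\mathrm{LIB}(\alpha)$ is $(1+1/\alpha)$-competitive in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The agents are competing, the weights are arbitrary, and $\alpha=1/\sqrt\varphi$. The ratio is $1+\sqrt\varphi<2.273$.
\item The agents are competing, $\max_iw_i/\min_iw_i\le\theta$, and $\alpha=1/\sqrt\theta$. The ratio is $1+\sqrt\theta$.
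\item The agents may be non-disjoint, the weights are arbitrary, and $\alpha=1/\kappa$. The ratio is $1+\kappa<2.381$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:average}, it suffices to show that $X+Y\le D/\alpha$. We use Lemmas~\ref{lem:X}--\ref{lem:Y} throughout.

(i) Since $(\Pi-\Delta)^2+4\Delta\Pi=(\Pi+\Delta)^2$, the Cauchy--Schwarz inequality gives
\[
X+Y\le\frac{\Pi-\Delta}{2}+\alpha\sqrt{\Delta\Pi}\le\sqrt{1+\alpha^2}\;\frac{\Pi+\Delta}{2}\le\sqrt{1+\alpha^2}\,D .
\]
For $\alpha^2=1/\varphi$ we have $1+\alpha^2=\varphi=1/\alpha^2$.

(ii) Since $\theta\ge1$ and $\Pi\ge\Delta$,
\[
X+Y\le\frac{\Pi-\Delta}{2}+\sqrt\theta\,\Delta\le\sqrt\theta\;\frac{\Pi+\Delta}{2}\le\frac D\alpha .
\]

(iii) Here $\alpha^2=\kappa(\kappa-1)$. By the inequality of arithmetic and geometric means,
\[
X+Y\le\frac\Pi2+\sqrt{(\kappa-1)\Pi\cdot\kappa\Gamma}\le\frac\Pi2+\frac{(\kappa-1)\Pi+\kappa\Gamma}{2}=\kappa\,\frac{\Pi+\Gamma}{2}\le\frac D\alpha . \qedhere
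\]
\end{proof}

\subsection{Preemption and parallel machines}

The same levels work in two neighbouring models. The shift of release dates in the second part is that of Megow and Schulz \cite{Megow04}.

\begin{theorem}\label{thm:variants}
Consider any number of possibly non-disjoint agents with arbitrary weights.
\begin{enumerate}[label=(\roman*)]
\item On one machine with preemption, it is $2$-competitive always to process a released, unfinished job of least level.
\item On $m$ identical machines without preemption, call job $j$ eligible from time $r'_j=\max\{r_j,p_j/\varphi\}$. It is $(3+\varphi)$-competitive to start an eligible, unstarted job of least level whenever a machine is free.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma$ now denote the schedule of the stated rule, and keep the other notation. On $m\ge1$ machines, the shares of the agents with $t_h\le t_i$ lie in jobs that $\pi$ completes by time $t_i$. Since $M_{ih}\le w_iP_h$, we get
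\begin{align}\label{eq:Pi}
\frac\Pi2\le\sum_i\sum_{h:\,t_h\le t_i}M_{ih}\le\sum_iw_i\sum_{h:\,t_h\le t_i}P_h\le mZ(\pi).
\end{align}

(i) Let $[e,c_i)$ be the longest interval in which the machine is continuously busy with jobs of level at most $\rho_i$. All these jobs are released at or after $e$, and one of them is owned by $i$. Those in $F_i$ thus have total length at most $t_i-e$. By Observation~\ref{obs1}(iii), the others have total length at most $\sum_{h:t_h>t_i}M_{ih}/w_i$. Hence $Z(\sigma)\le Z(\pi)+\Pi/2$, and \eqref{eq:Pi} applies with $m=1$.

(ii) Let $j$ be the job of agent $i$ that completes last. A job $b$ started before $r'_j$ has $p_b\le\varphi r'_j$, so it completes by $(1+\varphi)r'_j$. During $[r'_j,S_j)$ no machine is idle, and only jobs of level at most $\rho_i$ are started. Therefore
\[
c_i\le(1+\varphi)r'_j+p_j+\frac1{m\,w_i}\sum_hM_{ih}.
\]
For either value of $r'_j$ we have $(1+\varphi)r'_j+p_j\le(1+\varphi)(r_j+p_j)\le(1+\varphi)t_i$. Hence $Z(\sigma)\le(1+\varphi)Z(\pi)+\Pi/m$, and \eqref{eq:Pi} finishes the proof.
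\end{proof}

The rule in part (i) runs in polynomial time. As noted in \cite{LLM25}, no polynomial-time algorithm achieves a ratio $2-\varepsilon$ for that problem, even offline, under the variant of the Unique Games Conjecture used by Bansal and Khot \cite{Bansal09}.

\subsection{Lower bounds}

We return to a single machine without preemption. The following adversary is the standard one from \cite{Hoogeveen96,Ding10}, written for $k$ agents.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$ competing agents with total weight $W$ and least weight $w_{\min}$. No deterministic online algorithm has a competitive ratio below $2-w_{\min}/W$. In particular, for equal weights and an unbounded number of agents, the optimal deterministic competitive ratio is exactly $2$.
\end{theorem}

\begin{proof}
Let $\gamma=1-w_{\min}/W$. A lightest agent releases a unit job at time $0$. Let $S$ be the time at which the algorithm starts it if nothing else arrives. If $S\ge\gamma$, the instance ends, and the ratio is at least $1+\gamma$.

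Otherwise, every other agent releases a job of length $\varepsilon$ at time $S+\varepsilon$. The algorithm pays at least $W(S+1)$. Processing the short jobs first costs at most $W(S+k\varepsilon)+w_{\min}$. As $\varepsilon\to0$, the quotient of these bounds tends to $(S+1)/(S+1-\gamma)$, which exceeds $1+\gamma$ because $S<\gamma$.

For equal weights the bound is $2-1/k$. The last claim follows from Theorem~\ref{thm:equal}.
\end{proof}

\begin{remark}\label{rem:tight}
Theorem~\ref{thm:weighted}(i) cannot be improved by a better analysis or by another value of $\alpha$. The algorithm starts a lone unit job at time $\alpha$. If a very heavy agent releases a very short job just afterwards, the ratio approaches $1+1/\alpha$.

For a second example, take one agent of weight $1$ and many very light agents, with total weight $N>1$. At time $0$ each agent releases a job whose length equals its weight, followed by a very short job. All the first jobs have level $1$ and precede all the second jobs, so every agent finishes after time $N+\alpha$. Serving the agents one after another costs $(N^2+1)/2$ in the limit. For $N=(1+\sqrt{1+\alpha^2})/\alpha$, the ratio approaches at least $2N(N+\alpha)/(N^2+1)=1+\sqrt{1+\alpha^2}$.

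Finally, $\max\{1/\alpha,\sqrt{1+\alpha^2}\}\ge\sqrt\varphi$ for every $\alpha>0$.
\end{remark}

\section{Conclusions}\label{sec5}

For $1\mid r_j,\text{online}\mid\sum C^i_{\max}$ with an unbounded number of competing agents, the optimal deterministic competitive ratio is $2$. It is the same as when every agent owns a single job, and one schedule attains the factor $2$ for all symmetric norms. With arbitrary weights the optimal ratio lies between $2$ and $2.273$ for competing agents, and between $2$ and $2.381$ for non-disjoint agents.

The main question left open is whether the ratio $2$ can be reached for arbitrary weights. Remark~\ref{rem:tight} shows that this needs a different algorithm. In the second example there, many agents wait although almost all their work is done, which suggests priorities that change over time. A sharper question is whether the lower bound $2-w_{\min}/W$ is attained for every fixed weight vector, as it is in the two-agent range treated in \cite{Liu26}. We have not tried to optimize the bound for parallel machines.

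\end{document}
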